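# The Limits of Learning Equilibria in Asymmetric Congestion Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tennenholtz and Zohar proved that repeated symmetric congestion games with unknown costs have an efficient Learning Equilibrium. They also gave an asymmetric game, with privately accessible resources, that has none. We ask how far their positive result extends. Throughout, costs are nonnegative and bounded, no bundle of a player contains another, and players see all actions and the cost of each resource they use. Existence means an $\epsilon$-equilibrium for every $\epsilon>0$ in long enough games.

We first prove a converse: an efficient Learning Equilibrium exists for all cost functions if and only if the game is a product of symmetric games. Next we show that equilibria can fail to exist even when every player is able to experience every cost value. In such games, with $n$ players whose costs vary by at most 1, the worst-case unavoidable gain from deviation is exactly $1-1/n$. Finally we consider undirected networks. With nondecreasing costs, a Learning Equilibrium in mixed strategies exists for every number and placement of drivers if and only if the network has no cycle of length four or more. Without monotonicity, the cycles of length three must be excluded as well.

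**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Theory, Economics

**Keywords:** Learning Equilibrium, Congestion Games, Repeated Games, Network Topology

## 1. INTRODUCTION

Commuters who share a road network rarely share an origin and a destination. Nor do they know in advance how each road behaves under load. They find out by driving, and what one driver learns depends on where the others drive. A driver who takes the same road every morning, for instance, prevents everyone else from learning how fast it is when empty.

A *Learning Equilibrium* [3] is a profile of learning algorithms from which no player wishes to deviate, whatever the unknown costs may be. Tennenholtz and Zohar [16] showed that every symmetric congestion game has one, and that it can be made socially optimal. They also found an asymmetric game that has none. In that game each player has a resource that the other cannot use, and he profits by misrepresenting its cost.

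These results leave open which asymmetric games behave like the symmetric ones. They also leave open whether asymmetry does any harm when no resource is private. The second question is the relevant one for road networks, since in a 2-connected undirected network every driver can use every road.

Our first result is that, as far as efficiency is concerned, the theorem of [16] has only the obvious extension. One may play several symmetric games side by side on disjoint sets of resources, each with its own set of players. Provided that no bundle of a player contains another, we prove that no other system of bundles has an efficient equilibrium for all costs. This holds even if the costs are nondecreasing and commonly known.

We then drop efficiency and examine games in which every player can experience every cost value. Here a short cooperative exploration reveals the whole game to everybody. A player can nevertheless refuse to explore, and thereby keep the others from learning how to punish him. If the cost of each of the $n$ players varies by at most 1, letting the players dictate in turns limits the gain from deviation to about $1-1/n$. We show that this trivial bound cannot be improved, even for nondecreasing costs and partition matroids.

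Finally we identify the undirected networks that have a Learning Equilibrium for every set of drivers. For nondecreasing costs they are exactly the networks with no cycle of length at least four. Two drivers who cross a square along different diagonals already have no equilibrium. On a triangle with arbitrarily many parallel roads, any number of drivers have one in mixed strategies. If costs need not be monotone, two drivers have a Learning Equilibrium only when their game is a product of symmetric games.

### 1.1 Structure of the Paper

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 characterizes the games that have an efficient equilibrium. Section 5 proves the bound of $1-1/n$. Section 6 states the results on networks and proves their negative parts. Section 7 completes them by constructing an equilibrium on triangles.

## 2. RELATED WORK

Congestion games are due to Rosenthal [14], and Learning Equilibrium to Brafman and Tennenholtz [3]. For players who see all actions but only their own payoffs, existence was shown for symmetric two-player games [4], for symmetric monotone resource selection games [2], and for all symmetric congestion games [16]. The last of these papers is the closest to ours. We use its main theorem, and in Section 7 we adapt the random exploration scheme of [4, 16].

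Economists have studied related ex-post notions, both when players receive their information at the outset [10, 11] and when they learn from public signals [7]. Our deviator withholds information instead of falsifying it, as in games with certifiable disclosure [8]. The punishments of Section 7 play the role that worst-case types play there. Obstacles to learning from a strategic opponent also appear in [1]. Shah and Marden [15] use a player who never changes his action to rule out robust welfare-maximizing learning in general games, when players see only their own actions and payoffs. Our deviations in Sections 5 and 6 are of the same kind, but they succeed although all actions are observed, and they exclude inefficient equilibria too.

Network topologies have been characterized for the efficiency of one-shot equilibria [6, 13], and for Bayesian social learning by nonatomic drivers [12]. We know of no earlier characterization of this type for Learning Equilibria. The combinatorial part of Section 4 is related to the theorem of Higashitani, Padrol and Sanyal [9] that a Minkowski decomposable 0/1-polytope is a Cartesian product. We need a version for positive weights only, and prove it directly.

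## 3. PRELIMINARIES

We separate the part of the game that the players know from the part that they must learn.

**DEFINITION 3.1.** *A* congestion form *$F$ consists of players $\mathcal N=\{1,\dots,n\}$, a finite set $\mathcal R$ of resources, and a nonempty family $\Sigma_i\subseteq 2^{\mathcal R}$ of bundles for each player. Each $\Sigma_i$ is an antichain: none of its bundles contains another. A* state *$c$ assigns to each resource a function $c_r:\{1,\dots,n\}\to\mathbb R_{\ge0}$. It is* monotone *if these functions are nondecreasing. In a profile $\sigma$, player $i$ pays*
$$C_i(\sigma;c)=\sum_{r\in\sigma_i}c_r(k_r(\sigma)),$$
*where $k_r(\sigma)$ is the number of users of $r$. We write $OPT(c)=\min_\sigma\sum_iC_i(\sigma;c)$.*

Single resources, matroid bases, and simple paths between two terminals all form antichains. Recall Rosenthal's potential
$$\Phi(\sigma)=\sum_r\sum_{k=1}^{k_r(\sigma)}c_r(k).$$
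Every minimizer of $\Phi$ is a pure Nash equilibrium [14].

**DEFINITION 3.2.** *A form is* symmetric *if all its players have the same bundles. Let $F^1,\dots,F^q$ be forms with pairwise disjoint resource sets and with player sets $\mathcal N^j\subseteq\mathcal N$. The form $F$ is their* product *if the bundles of each player $i$ are exactly the unions of one of his bundles from each $F^j$ with $i\in\mathcal N^j$.*

### 3.1 Repeated Games and Learning Equilibria

A state is fixed and the game is played for $T$ rounds. We use the perfect monitoring model of [16]: after each round, a player sees the whole profile and the cost of each resource in his own bundle. Strategies may use private randomization. We denote by $Cost_i(s;c)$ the expected average cost of player $i$ under the strategy profile $s$ in state $c$.

**DEFINITION 3.3.** *A strategy profile $s$ is an $\epsilon$-Learning Equilibrium on a set $\mathcal S$ of states if*
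$$Cost_i(s;c)\le Cost_i(s_i',s_{-i};c)+\epsilon\qquad\text{for all } i,\ s_i' \text{ and } c\in\mathcal S.$$
*A form* has a Learning Equilibrium for general costs *if such a profile exists for every finite $\mathcal S$, every $\epsilon>0$ and all sufficiently large $T$. It has one* for monotone costs *if this holds whenever $\mathcal S$ consists of monotone states. The equilibrium is* efficient *if, in addition, the total cost is at most $OPT(c)+\epsilon$ in every $c\in\mathcal S$.*

The deviation may be chosen separately for each state, so the deviator effectively knows $c$.

The restriction to finite $\mathcal S$ is harmless. To handle all states whose values lie below a known bound, the players round each observed cost down to a multiple of $\eta$. This leaves finitely many states, preserves monotonicity, and changes each player's cost by at most $|\mathcal R|\eta$.

**THEOREM 3.4** ([16, Theorem 4.1]). *Every symmetric form has an efficient Learning Equilibrium for general costs, in pure strategies.*

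**LEMMA 3.5.** *If every factor of a product has a Learning Equilibrium for general (or monotone) costs, then so does the product. Efficiency and purity are preserved.*

PROOF. The players run an $\epsilon/q$-equilibrium independently in each of the $q$ factors. Fix a state and a deviation in the product. The deviator could produce the same distribution of play in a single factor by privately simulating the other factors. He therefore gains at most $\epsilon/q$ in each. Both the players' costs and $OPT$ are sums over the factors. □

## 4. EFFICIENCY REQUIRES SYMMETRY

In this section we show that Theorem 3.4 and Lemma 3.5 account for all forms that have an efficient equilibrium.

**THEOREM 4.1.** *For a congestion form $F$, the following are equivalent.*

1. *$F$ is a product of symmetric forms.*
2. *$F$ has an efficient Learning Equilibrium for general costs, in pure strategies.*
3. *For every single monotone state $c$ and every $\epsilon>0$, some horizon admits an $\epsilon$-Learning Equilibrium on $\{c\}$ with total cost at most $OPT(c)+\epsilon$.*

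For example, a resource selection form, in which all bundles are single resources, has an efficient equilibrium exactly when any two players' sets of resources are equal or disjoint.

The work lies in deriving (1) from (3). We follow the players' cheapest bundles as load-independent weights $w\in\mathbb R_{>0}^{\mathcal R}$ vary. Write $w(a)=\sum_{r\in a}w_r$. Each unordered pair $\{P,Q\}$ of disjoint nonempty sets of resources defines a hyperplane $w(P)=w(Q)$. We call $w$ *generic* if it lies on none of these hyperplanes, and a *wall point* if it lies on exactly one.

At a generic point distinct sets have distinct weights, so player $i$ has a unique cheapest bundle $x_i(w)$. At a wall point with pair $\{P,Q\}$, two distinct sets have equal weight only if one arises from the other by exchanging $P$ for $Q$. A player is then of one of two kinds. A *decided* player has a unique cheapest bundle. An *undecided* player has exactly two, $A_i\cup P$ and $A_i\cup Q$, with $A_i$ disjoint from $P\cup Q$.

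**LEMMA 4.2.** *Assume (3). At a wall point where some player is undecided, the cheapest bundle of every decided player is disjoint from $P\cup Q$.*

The idea is the externality in Pigou's example. If the lemma failed, the undecided players could help a decided player by moving away from him. We choose costs so that this move lowers the total cost but raises the cost of the undecided players as a group.

PROOF. Suppose that $r\in P$ belongs to the cheapest bundle of a decided player. Let $p\ge1$ be the number of undecided players. Let $K>p$ be the number of players who have a cheapest bundle containing $r$. Let $m_i$ be the minimum weight of a bundle of player $i$. Choose $\Delta>0$ so that, for every $i$, each bundle that is not cheapest weighs at least $m_i+\Delta$.

Take $\eta>0$ with $(2p+1)\eta<\min\{w_r,\Delta/n\}$. Give every resource $r'\ne r$ the constant cost $w_{r'}$, and put
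$$c_r(k)=\begin{cases}w_r-(2p+1)\eta,&k<K,\\ w_r-(2p-1)\eta,&k\ge K.\end{cases}$$
This state is monotone. Call $C_i-m_i$ the *excess* of player $i$.

If some player uses a bundle that is not cheapest under $w$, the total excess is at least $\Delta-n(2p+1)\eta>0$. Otherwise it is negative. Optimal profiles therefore use only cheapest bundles.

If all undecided players choose $P$, the total excess is $-K(2p-1)\eta$. If exactly one chooses $Q$, it is $-(K-1)(2p+1)\eta$, which is smaller by $(2K-2p-1)\eta>0$. So in every optimal profile at most $p-1$ undecided players use $r$. Their combined excess is then at least
$$-(p-1)(2p+1)\eta=-p(2p-1)\eta+\eta. \tag{1}$$

Consider the equilibrium given by (3). Its total cost is within $\epsilon$ of $OPT(c)$, so the expected fraction of rounds with a non-optimal profile is $O(\epsilon)$, with a constant that does not depend on the horizon. By Equation 1, the combined average excess of the undecided players is at least $-p(2p-1)\eta+\eta-O(\epsilon)$.

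On the other hand, an undecided player who always plays $A_i\cup P$ has excess at most $-(2p-1)\eta$. In equilibrium their combined excess is thus at most $-p(2p-1)\eta+p\epsilon$. This is a contradiction for small $\epsilon$. □

We now extract the factors. For generic $w$ and nonempty $I\subseteq\mathcal N$, define
$$X_I(w)=\bigl\{r:\{i:r\in x_i(w)\}=I\bigr\},\qquad \Gamma_I=\{X_I(w):w\text{ generic}\}.$$

**LEMMA 4.3.** *Assume (3). For every generic $w'$, the set $X_I(w')$ is the cheapest member of $\Gamma_I$ under $w'$. In particular, $\Gamma_I$ is an antichain.*

PROOF. Consider a member $X_I(w)$, and move along the segment from $w$ to $w'$. We may assume that the segment meets the hyperplanes only at wall points. Indeed, if it meets the intersection of two of them, then $w$ lies in the span of that intersection and $w'$. A small perturbation of $w$ avoids these finitely many proper subspaces and does not change $X_I(w)$.

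Cheapest bundles change only at the finitely many wall points of the segment. Consider one at which the set $U$ of undecided players is nonempty. Name its pair so that $Q$ is cheaper than $P$ after the crossing. By linearity, $w'(Q)<w'(P)$.

By Lemma 4.2, just before the crossing the resources of $P$ are used by exactly the players in $U$, and those of $Q$ by nobody. Just after it the roles of $P$ and $Q$ are reversed, and no other resource changes its users. So $X_U$ exchanges $P$ for $Q$, and all other sets $X_J$ stay the same. The $w'$-weight of $X_I$ thus never increases along the segment, which gives $w'(X_I(w'))\le w'(X_I(w))$.

Every member of $\Gamma_I$ is cheapest under some positive weights, so it cannot properly contain another member. □

**LEMMA 4.4.** *Let $\Gamma$ and $\Gamma'$ be antichains, and suppose that some member of $\Gamma$ meets some member of $\Gamma'$. Then their cheapest members meet for some generic $w$.*

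PROOF. Choose intersecting $a\in\Gamma$ and $b\in\Gamma'$ with $|a\cup b|$ minimum. Put weight 0 on $a\cap b$, weight 1 on the rest of $a\cup b$, and weight $|\mathcal R|+1$ elsewhere.

Let $a'\in\Gamma$ differ from $a$. If $a'\not\subseteq a\cup b$, it is heavier than $a$. Otherwise $a'$ meets $b\setminus a$, because $a'\not\subseteq a$. Minimality then gives $a'\cup b=a\cup b$, so $a'\supseteq a\setminus b$. Hence $a'$ weighs at least $|a\setminus b|+1$, and is again heavier than $a$.

So $a$ is the unique cheapest member of $\Gamma$, and likewise $b$ of $\Gamma'$. Both facts survive a small perturbation to positive generic weights. □

PROOF OF THEOREM 4.1. Theorem 3.4 and Lemma 3.5 show that (1) implies (2), and (2) clearly implies (3).

Assume (3). For $I\ne J$, the sets $X_I(w)$ and $X_J(w)$ are disjoint at every generic $w$. By Lemmas 4.3 and 4.4, no member of $\Gamma_I$ meets a member of $\Gamma_J$. Let $F^I$ be the symmetric form with players $I$ and bundles $\Gamma_I$. These forms use disjoint sets of resources, and
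$$x_i(w)=\bigcup_{I\ni i}X_I(w). \tag{2}$$

Since $\Sigma_i$ is an antichain, any $a\in\Sigma_i$ equals $x_i(w)$ for generic weights that are close to 0 on $a$ and close to 1 elsewhere. By Equation 2, $a$ is a bundle of the product of the forms $F^I$.

Conversely, choose $\gamma_I\in\Gamma_I$ for each $I\ni i$. Take generic weights that are close to 0 on the union of these sets and close to 1 elsewhere. By Lemma 4.3, $X_I(w)=\gamma_I$ for each $I\ni i$. The union is therefore $x_i(w)$, which belongs to $\Sigma_i$. □

## 5. GAMES WITHOUT PRIVATE RESOURCES

From here on we do not require efficiency. We first examine forms in which no player has access to information that the others could not obtain.

**DEFINITION 5.1.** *A form is* fully explorable *if for every player $i$, resource $r$ and load $k\le n$, there is a profile in which $i$ uses $r$ and its load is $k$. The* spread *of a set of states is the largest value of $C_i(\sigma;c)-C_i(\sigma';c)$ over all players, all pairs of profiles, and all states in the set.*

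**THEOREM 5.2.** *Let $n\ge2$.*

1. *If $\epsilon>1-1/n$, then every fully explorable $n$-player form has an $\epsilon$-Learning Equilibrium on every finite set of states of spread at most 1, for all sufficiently large $T$.*
2. *If $\epsilon<1-1/n$, then there are a fully explorable $n$-player form and a finite set of monotone states of spread 1 with no $\epsilon$-Learning Equilibrium for any $T$. The bundles of each player are the bases of a partition matroid.*

In a symmetric game, a punisher can join the deviator on all of his resources at once. In the construction below each punisher can join him on only one, and the deviator hides a valuable resource among many that look the same.

PROOF. For the first part, the players go through all profiles once, after which they all know the state. They then cycle through $n$ profiles, the $i$-th of which minimizes $C_i$. The average cost of player $i$ is at most $\min_\sigma C_i(\sigma;c)+1-1/n+O(1/T)$, and no deviation costs less than $\min_\sigma C_i(\sigma;c)$.

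For the second part, let $m\ge2$ and $\mathcal R=\{1,\dots,m\}^n$. Player $i$ must choose one point from each of the $m$ slices $\{x:x_i=j\}$. Every player can include or avoid any given point, so the form is fully explorable.

There is a state $c^z$ for each $z\in\mathcal R$. In it, $c^z_z(1)=0$ and all other cost values are 1. A player pays $m-1$ if he is alone on $z$, and $m$ otherwise.

Fix any strategy profile $s$, and draw $z$ uniformly. In each round at most one player is alone on $z$. Hence some player $i$ satisfies
$$\mathbb E_z\,Cost_i(s;c^z)\ge m-1/n. \tag{3}$$

Let $\ell(z)$ be the line of points that agree with $z$ outside coordinate $i$. This is a bundle of player $i$. Consider his deviation, in state $c^z$, to playing $\ell(z)$ in every round. No other player is ever alone on $z$, so every cost that the others observe equals 1. The distribution of their play thus depends on the line, but not on the position of $z$ within it.

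For each $j\ne i$, the line lies within a single slice of player $j$. The other players therefore occupy at most $n-1$ of its $m$ points in any round. Averaged over $z$, the deviation costs at most $m-1+(n-1)/m$.

Comparing with Equation 3, in some state player $i$ gains at least $1-1/n-(n-1)/m$. This exceeds $\epsilon$ when $m$ is large. □

## 6. UNDIRECTED NETWORKS

Let $G$ be a connected undirected graph without loops. Parallel edges are allowed, and two of them form a cycle of length two. In a *routing form* on $G$, the resources are the edges. Each player $i$ has distinct terminals $o_i,t_i$, and his bundles are the simple paths between them.

**THEOREM 6.1.** *Every routing form on $G$ has a Learning Equilibrium for monotone costs, in mixed strategies, if and only if $G$ has no cycle of length at least four.*

**THEOREM 6.2.** *A two-player routing form has a Learning Equilibrium for general costs if and only if it is a product of symmetric forms. Every routing form on $G$, with any number of players, has a Learning Equilibrium for general costs if and only if $G$ has no cycle of length at least three.*

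We use Menger's theorem and standard facts about blocks [5]. A *block* is a maximal connected subgraph with no cut vertex of its own. All simple paths between two vertices cross the same blocks, and enter and leave each at the same two vertices. The choices within different blocks are independent. A routing form is therefore a product of routing forms on the blocks.

The negative parts of both theorems follow from one lemma. In it, state $c^i$ dictates how the other player must respond when player $i$ insists on a bundle $a_i$. In state $c^0$, which looks the same to the responder, that response is a concession. The players cannot both be granted such a concession.

**LEMMA 6.3.** *Consider a two-player form with states $c^0,c^1,c^2$, bundles $a_1\in\Sigma_1$ and $a_2\in\Sigma_2$, and numbers $\alpha,\beta$. Suppose that $OPT(c^0)\ge3$, and that the following hold whenever $\{i,j\}=\{1,2\}$.*

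*(a) If $i$ plays $a_i$, then $j$ observes the same costs in $c^0$ and in $c^i$, whichever bundle he plays.*

*(b) In $c^i$, player $j$ has a bundle that always costs him at most $\alpha$, and $OPT(c^i)\ge\alpha+\beta$.*

*(c) For every $b\in\Sigma_j$, we have $C_i(a_i,b;c^0)\le 1+2\bigl(\beta-C_i(a_i,b;c^i)\bigr)$.*

*Then for $\epsilon<1/10$ there is no $\epsilon$-Learning Equilibrium on $\{c^0,c^1,c^2\}$, for any $T$.*

PROOF. Suppose that there is an $\epsilon$-Learning Equilibrium. By (b), in state $c^i$ player $j$ pays at most $\alpha+\epsilon$, so player $i$ pays at least $\beta-\epsilon$. Playing $a_i$ in every round must then cost him at least $\beta-2\epsilon$ in $c^i$.

By (a), this deviation induces the same distribution of play in $c^0$. By (c), it costs at most $1+4\epsilon$ there. So in $c^0$ each player's equilibrium cost is at most $1+5\epsilon$. Summing over the two players gives $3\le2+10\epsilon$. □

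Below we write a two-player cost function as the pair $(c_r(1),c_r(2))$.

PROOF OF NECESSITY IN THEOREM 6.1. Take a cycle of length at least four, and let $t_2,o_1,o_2,t_1$ be four consecutive vertices on it. Denote its edges $o_1o_2$, $o_2t_1$ and $o_1t_2$ by $e$, $f_1$ and $f_2$. The rest of the cycle is a path $L$ from $t_1$ to $t_2$. Let $g_i$ be the edge of $L$ at $t_i$. Within the cycle, player $i$ has the two routes $a_i=\{e,f_i\}$ and $b_i=\{f_j\}\cup L$, where $j\ne i$.

In state $c^0$, the edge $e$ has costs $(0,2)$ and all other costs are constant. They equal 1 on $f_1$ and $f_2$, $1/|L|$ on each edge of $L$, and 5 outside the cycle. State $c^i$ is obtained from $c^0$ by three changes:
$$c_e=(2,2),\qquad c_{f_i}=(0,1),\qquad c_{g_i}=\bigl(1/|L|,\ 1+1/|L|\bigr).$$
All three states are monotone. The costs $(C_1,C_2)$ of the routes within the cycle are as follows.

| | $(a_1,a_2)$ | $(a_1,b_2)$ | $(b_1,a_2)$ | $(b_1,b_2)$ |
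|---|---|---|---|---|
| $c^0$ | (3, 3) | (1, 2) | (2, 1) | (2, 2) |
| $c^1$ | (2, 3) | (3, 2) | (2, 3) | (3, 2) |

Every other route costs at least 5, so $OPT(c^0)=3$ and $OPT(c^1)=5$. We verify the conditions of Lemma 6.3 for $i=1$, with $\alpha=2$ and $\beta=3$. The case $i=2$ is symmetric.

(a) Against $a_1$, player 2 sees $e$ and $f_1$ only at load 2, and $g_1$ only at load 1. The states $c^0$ and $c^1$ agree on these values.

(b) The edges $f_1$ and $g_1$ both end at $t_1$, so a path of player 1 contains at most one of them. Hence $b_2$ always costs at most 2 in $c^1$.

(c) If $f_1\notin b$, then $a_1$ costs 2 in $c^1$ and at most 3 in $c^0$. If $f_1\in b$, then $e\notin b$, since both edges end at $o_2$. In that case $a_1$ costs 3 in $c^1$ and 1 in $c^0$. □

PROOF OF THEOREM 6.2. Consider a two-player routing form. If the players have the same pair of endpoints in every block that both cross, the form is a product of symmetric forms. Every such product has an equilibrium by Theorem 4.1. It remains to show that there is no equilibrium if their pairs differ in some block $H$. We give all edges outside $H$ cost 0, and let $\{o_i,t_i\}$ denote the pair of player $i$ in $H$.

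The block $H$ has at least three vertices, so it is 2-connected. By Menger's theorem, two disjoint paths join $\{o_1,t_1\}$ to $\{o_2,t_2\}$. At most one of them is a single vertex. Rename the endpoints within each pair so that one path, $\pi$, joins $o_1$ to $o_2$, and the other joins $t_1$ to $t_2\ne t_1$.

Let $W$ be the vertex set of the component of $H-V(\pi)$ that contains $t_1$ and $t_2$. Let $V_0$ consist of all other vertices of $H$. It induces a connected subgraph, since every component of $H-V(\pi)$ has a neighbor on $\pi$.

By 2-connectivity, there are paths from $o_1$ to $t_1$ and to $t_2$ that share only $o_1$. Their parts after their last visits to $V_0$ are disjoint paths in $W$. Extend these, one adjacent vertex at a time, to a partition of $W$ into connected sets $V_1\ni t_1$ and $V_2\ni t_2$. There are then edges $e_1$ between $V_0$ and $V_1$, $e_2$ between $V_0$ and $V_2$, and $e_3$ between $V_1$ and $V_2$.

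In state $c^0$, a spanning tree of each of $V_0,V_1,V_2$ has cost 0. The edges $e_1$ and $e_2$ have costs $(3,1)$, the edge $e_3$ costs 1, and every other edge of $H$ costs 3. State $c^i$ differs from $c^0$ only in that $c_{e_i}=(0,1)$.

Let $a_i$ be a route of player $i$ that crosses $H$ using only $e_i$ and tree edges. Let $b_i$ be one that uses only $e_j$, $e_3$ and tree edges. Any other way of crossing $H$ costs at least 3. In $c^1$, the profiles $(a_1,a_2)$, $(a_1,b_2)$, $(b_1,a_2)$ and $(b_1,b_2)$ have total costs 3, 3, 3 and 5. Hence $OPT(c^0)\ge OPT(c^1)=3$, and the same holds for $c^2$.

Lemma 6.3 now applies with $\alpha=2$ and $\beta=1$. For (a), player $j$ is never alone on $e_i$ when $i$ plays $a_i$. For (b), the route $b_j$ costs at most 2 in $c^i$. For (c), the costs of $a_i$ in $c^0$ and $c^i$ are 1 and 1 if $j$ uses $e_i$, and 3 and 0 otherwise. This proves the first statement.

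If $G$ has no cycle of length at least three, every block has two vertices, so every routing form is a product of symmetric forms. If $G$ has such a cycle, place two players on it with different pairs of terminals and apply the argument above. □

## 7. AN EQUILIBRIUM ON TRIANGLES

A *triangle network* has three vertices, with a nonempty set of parallel edges between each two of them. We call these sets *sides* 1, 2 and 3. A player has *type* $j$ if his terminals are the ends of side $j$. He either goes *directly*, on one edge of side $j$, or takes a *detour*, on one edge of each of the other sides. Every routing form on a triangle network is fully explorable.

**THEOREM 7.1.** *Every routing form on a triangle network has a Learning Equilibrium for monotone costs, in mixed strategies.*

If two types are present, this equilibrium cannot be made efficient. Since every player can use every edge, a decomposition into symmetric factors would make the form itself symmetric, so Theorem 4.1 applies.

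The case $n=1$ is covered by Theorem 3.4. Assume $n\ge2$, and fix a finite set $\mathcal S$ of monotone states. For each $c\in\mathcal S$, fix a minimizer $\sigma(c)$ of $\Phi$ that has the fewest detours among all minimizers. Put $v_d(c)=C_d(\sigma(c);c)$. The equilibrium strategy has three phases.

1. **Exploration.** The players go through all profiles once, in a fixed order. At the end they all know $c$.
2. **Steady play.** They play $\sigma(c)$ until the game ends.
3. **Punishment.** As soon as a player $d$ departs from either phase, the others hold his average cost to almost $v_d(c)$ or more for the remaining rounds.

Behavior after departures by several players is arbitrary. The difficulty lies in the third phase, because the punishers may never learn $c$. The next definition says what they must accomplish with the information that the deviator cannot withhold.

**DEFINITION 7.2.** *Let $\emptyset\ne D\subseteq\Sigma_d$. Two states are* $D$-equivalent *if the players other than $d$ observe the same costs in both, at every profile in which $d$ plays a bundle from $D$. A function $v:\mathcal S\to\mathbb R_{\ge0}$ is* enforceable against $d$ *if, for every such $D$ and every $D$-equivalence class, the other players have a profile $\tau$ such that*
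$$C_d(a,\tau;c)\ge v(c)\qquad\text{for all } a\in D\text{ and all } c\text{ in the class.}$$

The following lemma adapts the exploration technique of [4] and [16, Section 6].

**LEMMA 7.3.** *Suppose that every player has at least two bundles and that $v$ is enforceable against $d$. For every $\eta>0$, there are a constant $B$ and strategies of the other players with the following property. In every state $c\in\mathcal S$, under every strategy of $d$ and for every $t$, the expected total cost of $d$ in the first $t$ rounds is at least $t(v(c)-\eta)-B$.*

PROOF. Let $M>0$ bound $v$ and all players' costs, and let $\Pi$ be the number of profiles. Time is divided into periods, each consisting of $\ell$ playing rounds followed by $b$ reporting rounds. In the reporting rounds every punisher lists the cost values he has observed, using two of his bundles as bits. Since $\mathcal S$ is finite, $b$ can be fixed independently of $\ell$.

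At the start of a period, let $D$ be the set of bundles $a\in\Sigma_d$ for which every profile $(a,\tau')$ has occurred in an earlier playing round. If $D\ne\emptyset$, the reports determine the $D$-equivalence class of the state, and the punishers select the corresponding $\tau$ by a fixed rule. Otherwise $\tau$ is arbitrary. In each playing round, each punisher $i$ independently plays $\tau_i$ with probability $1-p$, and a uniformly random bundle with probability $p$.

If $d$ plays a bundle from $D$ in a playing round, his conditional expected cost is at least $v(c)-npM$. Playing rounds in which he uses some $a\notin D$ are of two kinds.

- Some profile $(a,\tau')$ has not yet occurred in a playing round. A new profile then occurs with probability at least $\rho=\prod_{i\ne d}(p/|\Sigma_i|)$. The expected number of such rounds is at most $\Pi/\rho$.
- All these profiles have occurred. Then $a$ joins $D$ in the next period, so there are at most $\ell|\Sigma_d|$ such rounds in total.

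At most $tb/\ell$ of the first $t$ rounds are reporting rounds. Choose $p$ and $\ell$ so that $npM+bM/\ell\le\eta$. Since costs are nonnegative, the claim holds with $B=M(\Pi/\rho+\ell|\Sigma_d|)$. □

**LEMMA 7.4.** *In a triangle network, $v_d$ is enforceable against $d$ for every player $d$.*

The only relevant values that the deviator can hide are the load-one costs of edges that he never leaves. If the punishers join him on all those edges, the hidden values do not matter. The hard case is a deviator who takes detours and is the only player of his type. There the choice of $\sigma(c)$ allows the punishers to treat the two sides of his detour separately.

PROOF. We first observe that in $\sigma(c)$ all players who take detours have the same type. Suppose, say, that a player of type 1 uses $\{e_2,e_3\}$ and a player of type 2 uses $\{e_1,e_3'\}$, where subscripts indicate sides. Send the first directly along $e_1$ and the second directly along $e_2$. No load increases, so $\Phi$ does not increase, and there are fewer detours. This contradicts the choice of $\sigma(c)$.

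Assume that $d$ has type 1. Fix $D$ and a $D$-equivalence class, and let $Z=\bigcap_{a\in D}a$. Let $e$ be an edge of some route in $D$. For $k\ge2$, the punishers observe $c_e(k)$ when $k-1$ of them join $d$ on $e$. If $e\notin Z$, they also observe $c_e(1)$ when $d$ avoids $e$ and one of them uses it. These values are therefore constant on the class.

Call a profile $\tau$ of the punishers *covering* if it uses every edge of $Z$. For a covering $\tau$, the number $\min_{a\in D}C_d(a,\tau;c)$ is constant on the class. Suppose that for each state $c$ of the class separately, some covering $\tau$ satisfies
$$C_d(a,\tau;c)\ge C_d(a,\sigma_{-d}(c);c)\qquad\text{for all }a\in D. \tag{4}$$
The right side is at least $v_d(c)$, because $\sigma(c)$ is a Nash equilibrium. The covering profile with the largest minimum then serves the whole class. We use this argument in the first three of the following cases.

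*Case 1: $Z=\emptyset$.* The profile $\sigma_{-d}(c)$ is itself covering.

*Case 2: $Z\ne\emptyset$ and $D$ contains a direct route $\{e\}$.* No other route of $d$ contains $e$, so $D=\{\{e\}\}$. Let all punishers use $e$. Equation 4 holds by monotonicity.

*Case 3: $D$ consists of detours, and another player has type 1.* Start from $\sigma_{-d}(c)$, and send that player on a detour if he is not already on one. This only adds load to sides 2 and 3, and both sides are now used by a punisher. If a side contains an edge $z\in Z$, then $z$ is the only edge of that side that appears in $D$. Move all punishers who use that side onto $z$. The resulting profile is covering, and no edge that appears in $D$ has lost load. Equation 4 follows.

*Case 4: $D$ consists of detours, and no other player has type 1.* For $j=2,3$, let $n_j$ be the number of players of type $j$. Define
$$\mu_j(c)=\max_{(k_e)}\ \min_{e\in\text{side }j}c_e(k_e+1),$$
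where the maximum ranges over all placements of $n_j$ players on the edges of side $j$. By monotonicity, when at most $n_j$ players use side $j$, a newcomer can cross it for at most $\mu_j(c)$. We claim that
$$v_d(c)\le\mu_2(c)+\mu_3(c). \tag{5}$$

If all players other than $d$ go directly in $\sigma(c)$, then $d$ has a detour that costs at most $\mu_2(c)+\mu_3(c)$. Equation 5 follows because $\sigma(c)$ is a Nash equilibrium.

Otherwise some other player $h$ takes a detour. Say that he has type 2 and uses $\{e_1,e_3\}$. Then only players of type 2 take detours. Thus $d$ goes directly along some edge $e$, and fewer than $n_2$ players use side 2. Move $h$ to the edge of side 2 that is cheapest to join, and put $d$ on $e_1$. The net effect is that $e$ and $e_3$ each lose one user and an edge of side 2 gains one. So $\Phi$ changes by at most $\mu_2(c)-v_d(c)$. Since $\sigma(c)$ minimizes $\Phi$, we get $v_d(c)\le\mu_2(c)$, which proves Equation 5.

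Now let all punishers go directly. We place the players of type $j$ so that, in every state $c$ of the class, every edge of side $j$ that appears in $D$ costs $d$ at least $\mu_j(c)$.

- If side $j$ contains an edge $z\in Z$, put all of them on $z$. Then $d$ pays $c_z(n_j+1)\ge\mu_j(c)$ on that side. This also holds when $n_j=0$.
- Otherwise, the cost functions of the edges of side $j$ that appear in $D$ are constant on the class. Choose the placement that maximizes the minimum of $c_e(k_e+1)$ over those edges. Its value is at least $\mu_j(c)$ for every $c$ in the class.

Every route in $D$ now costs at least $\mu_2(c)+\mu_3(c)$, and Equation 5 completes the proof. □

PROOF OF THEOREM 7.1. In the punishment phase the players start the strategies of Lemma 7.3 afresh, with $v=v_d$ and $\eta=\epsilon/2$. This is possible by Lemma 7.4.

If nobody deviates, the average cost of $d$ is at most $v_d(c)+\Pi M/T$. If $d$ deviates, he pays $v_d(c)$ in every round of steady play before his first departure. He pays at least 0 during exploration and in the round of departure, and Lemma 7.3 applies to the remaining rounds. His expected average cost is therefore at least
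$$v_d(c)-\frac{\epsilon}{2}-\frac{B+(\Pi+1)M}{T}.$$
For all large $T$, no player gains more than $\epsilon$ in any state of $\mathcal S$. □

PROOF OF SUFFICIENCY IN THEOREM 6.1. A block with at least four vertices contains a cycle of length at least four. Indeed, it contains a cycle of length at least three. If that cycle is a triangle, two paths that join a fourth vertex to distinct vertices of the triangle, and share only their start, yield a longer cycle.

So every block of $G$ has two or three vertices. Routing forms on blocks of the first kind are symmetric, and blocks of the second kind are triangle networks. The result follows from Theorems 3.4 and 7.1 together with Lemma 3.5. □
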